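# Identification of Second-Order PDE-Based Models from Noisy Data in Sublinear Time via Two Rounds of Sampling

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhao, Huo and Mei identify a polynomial equation $u_t=F(u,u_x,u_{xx})$ from an $M\times N$ array of noisy values in $O(MN)$ operations. They regard this order as optimal because the array must be read. We study how much of it must be read. Assume that $u$ has four bounded derivatives, that the Gram matrix of the dictionary satisfies the usual Lasso conditions, that the noise is Gaussian with standard deviation $\sigma$, and that the grid is fine enough. Then, up to logarithmic factors, $1+\sigma^2/\varepsilon^2$ entries and operations are necessary and sufficient to estimate the coefficients within $\varepsilon$. The equation may be degenerate or ill-posed. Our method reads the data in two rounds. With one round, and for $\varepsilon^{4/3}\le\sigma\le\varepsilon$, the number of entries needed is $\sigma^{3/8}\varepsilon^{-1/2}$, again up to logarithmic factors. Thus, at $\sigma=\varepsilon$, a second round lowers the cost from about $\varepsilon^{-1/8}$ to a power of $\log(1/\varepsilon)$. If $u_{xxx}$ is added to the dictionary, no number of rounds achieves such a cost.

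## 1. Introduction

Recovering a partial differential equation (PDE) from measurements of one solution is an inverse problem with a large input and few unknowns. On $\Omega=[0,1]^2$, the data are

$$u_i^n=u(i/M,\,n/N)+\epsilon_i^n,\qquad 0\le i<M,\quad 0\le n<N,\tag{1.1}$$

with independent errors $\epsilon_i^n\sim N(0,\sigma^2)$. The function $u$ satisfies

$$u_t=F_{\beta^*}(Ju),\qquad Ju=(u,u_x,u_{xx}),\qquad F_\beta=\beta^\top\Theta.\tag{1.2}$$

Here $\Theta$ lists the $K$ monomials of degree at most $p_{\max}$ in three variables, and $p_{\max}\ge1$ is fixed. The goal is to estimate $\beta^*\in\mathbb R^K$ and its support.

Zhao, Huo and Mei (2021) proposed a two-stage method, SAPDEMI, which estimates derivatives by cubic splines and then applies the Lasso. For $0<r<3/7$, they state an error of order $N^{r-3/7}\log N$ with failure probability $O(Ne^{-N^r})$. Their first stage costs $O(MN)$, which they argue is the least possible because the data must be read.

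That argument is valid for a stage that produces one regression row per grid point. Identification, however, produces only $K$ numbers. We ask how many entries of (1.1) it requires for a prescribed accuracy $\varepsilon$.

Two obstacles arise when few entries are read. First, values of a $C^4$ function with precision $\delta$ determine $u_x$ only to order $\delta^{3/4}$, and $u_{xx}$ only to order $\delta^{1/2}$. Integration against test functions can avoid this loss, but accurate quadrature uses polynomially many points. Second, the unknown equation need not smooth its solutions. For example, the diffusion coefficient of $u_t=au_x+bu_{xx}^2$, the model selected in their case study, changes sign with $u_{xx}$.

Section 1.1 reviews related work, and Section 1.2 lists our results.

### 1.1 Literature Review

The closest work falls into three categories.

**(L1).** *Smoothing followed by the Lasso.* Besides SAPDEMI, He et al. (2021) use local polynomials and obtain a rate close to $N^{-2/7}$. Both methods process the whole array. We use their stated rates only as benchmarks.

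**(L2).** *Integral and debiased methods.* Messenger and Bortz (2021, 2022) develop weak-form regression for divergence-form terms and study its consistency. They also note that subsampling reduces its cost. Atchadé and Mukherjee (2026) obtain root-$n$ estimators of PDE parameters from independent random design points by debiasing a score. At fixed $\sigma$, their result already suggests a sample size of order $\varepsilon^{-2}$. These designs are chosen before any values are seen. We show that every such design is polynomially suboptimal at $\sigma=\varepsilon$.

**(L3).** *Local and active methods.* He, Zhao and Zhong (2022) identify equations from local patches. They also show that linear parabolic trajectories lie near spaces of polylogarithmic dimension, whereas transport trajectories need not. Larrañaga, Fasel and Brunton (2026) select points sequentially by design or ensemble scores. We know of no minimax bounds on the number of entries for these methods. Novak (1996) surveys the power of adaptive information in numerical analysis.

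Several of our tools are borrowed. Propagating a Taylor polynomial along a characteristic comes from Gaussian beams (Ralston, 1982). The use of chains of ideals to obtain linear differential equations follows Novikov and Yakovenko (1999). Gevrey regularity of parabolic solutions is classical (Friedman, 1958), and we prove the uniform version that we need. The Lasso step is the primal-dual witness argument (Wainwright, 2009). The lower bounds use standard testing inequalities (Tsybakov, 2009), averaging over projections as in Kaufman (1968), and the heavy-child decomposition of Sleator and Tarjan (1983).

### 1.2 Our Contributions

The following results hold for small $\varepsilon$ under the conditions of Section 3.1. The upper bounds also require a sufficiently fine grid.

**(1)** Up to powers of $\log(1/\varepsilon)$, accuracy $\varepsilon$ with failure probability $\eta\le1/8$ costs $1+\sigma^2\varepsilon^{-2}\log(1/\eta)$ entries and operations. Two rounds attain this uniformly in $\sigma$. For the guarantee stated for SAPDEMI, with $M\asymp N$ and fixed $\sigma$, the optimal cost is $N^{6/7-r}$ up to logarithms. This is less than one time slice.

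**(2)** For $\varepsilon^{4/3}\le\sigma\le\varepsilon$, we determine the number of entries needed in one round, up to logarithms. At $\sigma=\varepsilon$, the gap between one and two rounds is exponential.

**(3)** We show that the polylogarithmic cost at $\sigma=\varepsilon$ fails once third derivatives are allowed.

Section 2 describes the method, and Section 3 states the theorems. Section 4 presents the examples behind the lower bounds, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2. Proposed Method

We keep the two stages of SAPDEMI, but the first stage now produces a bounded number of regression rows. The derivative estimates in each row can be much less accurate than $\varepsilon$. We place the measurements so that these errors cancel in (1.2).

For accuracy $\varepsilon$ and failure probability $\eta\le1/8$, put

$$\ell=\lceil2\log(1/\varepsilon)\rceil,\qquad \omega=\ell^{-7},\qquad \delta=\varepsilon\ell^{-36},\qquad \tau=1/\ell .$$

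The letters $C,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $p_{\max}$ and the parameters $L,\kappa,\mu$ of Section 3.1. We always assume $\varepsilon\le\varepsilon_0$ for a constant of the same kind, and $o(1)$ refers to $\varepsilon\to0$. We write $\partial_0F,\partial_1F,\partial_2F$ for the derivatives of $F$ in its arguments $u,u_x,u_{xx}$.

### 2.1 Functional Estimation Stage

A *probe* at a point fits a bivariate cubic by least squares to a $k_0\times k_0$ block of adjacent entries around the point, and returns the fitted value there. We take

$$k_0=4+\big\lceil C\sigma\delta^{-1}\sqrt{\log(\ell/\eta)}\,\big\rceil,$$

so that probes have precision $\delta$. The first round uses only even time indices, and the second only odd ones.

**First round.** Divide $\Omega$ into $m^2$ equal squares, where $m$ is the constant of Lemma A.1. Call their centers *anchors*. At each anchor $z_\circ=(x_\circ,t_\circ)$, probe $(x_\circ+j\delta^{1/4},t_\circ)$ and $(x_\circ,t_\circ+j\delta^{1/4})$ for $j=0,\dots,3$. Cubic interpolation gives a polynomial $P_\circ(\xi)$ approximating $u(x_\circ+\xi,t_\circ)$, and estimates of $Ju$ and $u_t$ at $z_\circ$. The Lasso (2.4), with $\lambda=C\delta^{1/2}$, turns these estimates into a pilot $\tilde\beta$. If $\tilde\beta$ or some $P_\circ$ has a coefficient exceeding $L+1$ in absolute value, we stop and return zero.

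**Tubes.** Let $T_3$ truncate a polynomial in $\xi$ to degree three. For each anchor, solve

$$\dot\gamma=-\partial_1F_{\tilde\beta}(JP)\big|_{\xi=0},\qquad \dot P=T_3F_{\tilde\beta}(JP)+\dot\gamma P_\xi,\qquad (\gamma,P)(t_\circ)=(x_\circ,P_\circ).\tag{2.1}$$

Here $P(\xi,t)$ is a cubic in $\xi$ and $JP=(P,P_\xi,P_{\xi\xi})$, so (2.1) consists of five polynomial ordinary differential equations. Expand the diffusion coefficient as

$$\partial_2F_{\tilde\beta}(JP)=D_0(t)+D_1(t)\xi+O(\xi^2).$$

Put $t(s)=t_\circ+\tau s$ and $\mathcal N=\{j/\nu:0\le j<\nu\}$. The integer $\nu$ depends only on $p_{\max}$ and is fixed in the proof of Lemma A.2. Define the width

$$h=\max\Big\{\delta^{1/4},\ \max_{s\in\mathcal N}\sqrt{\tau|D_0(t(s))|},\ \max_{s\in\mathcal N}\tau|D_1(t(s))|\Big\}.\tag{2.2}$$

For $(y,s)\in[-2,2]^2$, the *tube* and its rescaled diffusion coefficient are

$$\Phi(y,s)=\big(\gamma(t(s))+hy,\ t(s)\big),\qquad D(y,s)=\tau h^{-2}\{D_0(t(s))+hyD_1(t(s))\}.$$

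The *center* $(y_*,s_*)$ depends on which term attains (2.2). For the first term, it is $(0,0)$. For the other two, $s_*$ is the maximizing node. We take $y_*=0$ for the second term, and $y_*=\pm1$ with $y_*D_0D_1\ge0$ at $t(s_*)$ for the third.

Consequently, every tube is *thin*, meaning $h=\delta^{1/4}$, or *parabolic*, meaning $|D(y_*,s_*)|\ge1/2$. Also, $h\le C\sqrt\tau$ and $h|y_*|\le C\tau$.

**Second round.** Let $U=u\circ\Phi$. Probe $U$ at the $\ell+1$ Chebyshev points of each of the two coordinate segments of half-length $\omega$ about the center. Polynomial interpolation gives estimates $\hat U,\hat U_y,\hat U_{yy},\hat U_s$ at the center. Set

$$\hat J=(\hat U,\ \hat U_y/h,\ \hat U_{yy}/h^2),\qquad \hat u_t=\hat U_s/\tau-\dot\gamma(t(s_*))\,\hat U_y/h.\tag{2.3}$$

### 2.2 Model Identification Stage

Let $\mathbf X\in\mathbb R^{m^2\times K}$ have rows $\Theta(\hat J)^\top$, and let $\mathbf y$ have entries $\hat u_t$, one per anchor. The final estimator is

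$$\hat\beta=\arg\min_\beta\ \frac1{2m^2}\|\mathbf y-\mathbf X\beta\|_2^2+\lambda\|\beta\|_1,\tag{2.4}$$

with $\lambda=\varepsilon/\ell$. We count each real arithmetic operation, elementary function and access to an entry as one operation.

**Proposition 2.1.** *The method reads at most $Q_*$ entries and uses at most $Q_*$ operations, where*

$$Q_*=\ell^{100}\{1+\sigma^2\varepsilon^{-2}\log(1/\eta)\}.$$

We have not tried to reduce the exponent of $\ell$. The result concerns orders of growth, and we make no claim about practical sample sizes.

## 3. Theory on Statistical Properties

A *procedure with budget $Q$* reads at most $Q$ entries and outputs $\hat\beta$. It may be randomized, may choose each entry after seeing the previous ones, and may know $\sigma,L,\kappa,\mu$. It is *non-adaptive* if it chooses all its entries before reading any.

### 3.1 Conditions for the Theorems

Let $\mathbf G=\int_\Omega\Theta(Ju)\Theta(Ju)^\top$. The last two conditions must hold for some set $\mathcal S\supseteq\operatorname{supp}(\beta^*)$, which the procedure does not know.

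**Condition 3.1 (Smoothness).** All partial derivatives of $u$ of order at most four are continuous and bounded by $L$ on $\Omega$. Also, $\|\beta^*\|_\infty\le L$.

**Condition 3.2 (Mutual Incoherence).** $\|\mathbf G_{\mathcal S^c\mathcal S}\mathbf G_{\mathcal S\mathcal S}^{-1}\|_\infty\le1-\mu$, where $\mu>0$ and the norm is the largest absolute row sum.

**Condition 3.3 (Minimal Eigenvalue).** The smallest eigenvalue of $\mathbf G_{\mathcal S\mathcal S}$ is at least $\kappa>0$.

With $\mathcal S=\operatorname{supp}(\beta^*)$, Conditions 3.2 and 3.3 are noise-free versions of the two Lasso conditions of Zhao, Huo and Mei (2021). With $\mathcal S=\{1,\dots,K\}$, they require only a nondegenerate Gram matrix. Our smoothness condition is joint in $(x,t)$, and we impose no boundary conditions.

Let $\mathcal U$ be the class of pairs $(u,\beta^*)$ satisfying (1.2) and Conditions 3.1–3.3. A procedure is *$(\varepsilon,\eta)$-accurate* if $\|\hat\beta-\beta^*\|_\infty\le\varepsilon$ with probability at least $1-\eta$ for every pair in $\mathcal U$.

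Lower bounds need the class to contain the examples of Section 4.

**Condition 3.4 (Size of the Class).** $L\ge2$, $\mu\le1/2$ and $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $p_{\max}$.

### 3.2 Main Theory

The first two theorems determine the optimal cost up to logarithms.

**Theorem 3.1.** *Let $\sigma>0$, $\varepsilon\le\varepsilon_0$ and $\eta\le1/8$, and suppose $\min(M,N)^2\ge Q_*\varepsilon^{-1/2}$. For every pair in $\mathcal U$, with probability at least $1-\eta$, the method of Section 2 satisfies*

$$\operatorname{supp}(\hat\beta)\subseteq\mathcal S,\qquad \|\hat\beta-\beta^*\|_\infty\le\varepsilon .$$

If $\mathcal S$ is the true support and all nonzero coefficients exceed $\varepsilon$ in absolute value, the signed support is therefore recovered. The matching lower bound is a standard two-point argument.

**Theorem 3.2.** *Under Condition 3.4 and for $\varepsilon\le\varepsilon_0$, every $(\varepsilon,\eta)$-accurate procedure has*

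$$Q\ge\tfrac29\,\sigma^2\varepsilon^{-2}\log\{1/(4\eta)\}.$$

Take $M\asymp N$, fixed $\sigma$, $\varepsilon=N^{r-3/7}\log N$ and $\eta=Ne^{-N^r}$. The grid condition holds for large $N$, and both bounds equal $N^{6/7-r}$ up to logarithms. This is how far the cost $N^2$ of SAPDEMI can be lowered at its stated accuracy.

When $\sigma\le\varepsilon$ and $\eta$ is fixed, Theorem 3.1 needs only polylogarithmically many entries. The next theorem quantifies the role of the second round.

**Theorem 3.3.** *Let $\varepsilon\le\varepsilon_0$ and $\varepsilon^{4/3}\le\sigma\le\varepsilon$.*

*(a) Under Condition 3.4, on any grid, every non-adaptive $(\varepsilon,1/8)$-accurate procedure has*

$$Q\ge c\,\ell^{-1/4}\sigma^{3/8}\varepsilon^{-1/2}.$$

*(b) If $\min(M,N)\ge\ell^{100}\sigma^{-1/4}$, some non-adaptive $(\varepsilon,1/8)$-accurate procedure has*

$$Q\le\ell^{100}\sigma^{3/8}\varepsilon^{-1/2}.$$

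Part (b) bounds only the number of entries, not the running time. Roughly, with a polylogarithmic budget, one round recovers three quarters of the significant digits in the data, whereas two rounds recover almost all of them.

The last theorem shows that Theorem 3.1 cannot extend to third order, even with more smoothness.

**Theorem 3.4.** *Let $\Theta$ instead list the monomials of degree at most $p_{\max}$ in $(u,u_x,u_{xx},u_{xxx})$. Replace four in Condition 3.1 by any integer $\alpha\ge4$, and let all constants, including $\kappa_0$, depend on $\alpha$. Under Condition 3.4, if $\varepsilon\le\varepsilon_0$ and $\sigma\ge\varepsilon$, every $(\varepsilon,1/8)$-accurate procedure, adaptive or not, has*

$$Q\ge\exp\big(c\sqrt{\log(1/\varepsilon)}\,\big).$$

Table 1: Entries needed at $\sigma=\varepsilon$ and $\eta=1/8$ on a sufficiently fine grid.

| Highest derivative | Reading rule | Entries needed |
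|---|---|---|
| $u_{xx}$ | one round | $\varepsilon^{-1/8}$, up to logarithms |
| $u_{xx}$ | two rounds | at most a power of $\log(1/\varepsilon)$ |
| $u_{xxx}$ | any number of rounds | at least $\exp(c\sqrt{\log(1/\varepsilon)})$ |

## 4. Examples

Each lower bound comes from deciding whether a constant source is present. The solutions have the form

$$u=u_0+f+bt,\qquad b\in\{0,3\varepsilon\},\tag{4.1}$$

where $u_0$ and $f$ solve a homogeneous linear equation. The function $u_0$ is known, and $f$ is small and random.

### 4.1 Example 1: Transport Equation

Take $u_t=au_x+b$ with $a\in[1,2]$, and let $u_0=B\sin\{2\pi(x+at)\}$. For $u_0$, the Gram matrix of the terms $\{1,u_x\}$ is $\operatorname{diag}(1,2\pi^2B^2)$. The terms $u$ and $u_{xx}$ are orthogonal to both. Every monomial of degree at least two contributes a row sum $O(B)$ in Condition 3.2.

Fix a small $B$, and then a small $\kappa_0$. By continuity, there is $\rho_0>0$ such that (4.1) belongs to $\mathcal U$ whenever $\|f\|_{C^4}\le\rho_0$. Here $\mathcal S$ is the exact support, for either value of $b$.

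Two entries on one characteristic reveal $b$, because $f$ cancels in their difference. A non-adaptive design does not know $a$, so it must contain nearly aligned pairs for most values of $a$. This is the source of Theorem 3.3(a).

### 4.2 Example 2: Airy Equation

Take $u_t=u_{xxx}+b$ and $u_0=B\sin(2\pi x-8\pi^3t)$. The same calculation applies to the terms $\{1,u_{xxx}\}$, except that $u_x$ contributes the row sum $1/(4\pi^2)$. Thus (4.1) belongs to the class of Theorem 3.4 when $B$, $\kappa_0$ and $\rho_0$ are small and $\|f\|_{C^\alpha}\le\rho_0$.

Here different frequencies travel at different speeds. We show that a combination of few entries that cancels many frequency bands must also nearly cancel the signal $bt$.

## 5. Conclusion

Under the stated conditions, a second-order polynomial PDE can be identified at the cost of estimating a normal mean, up to logarithmic factors. At $\sigma=\varepsilon$, this requires adaptivity, and it is impossible for third-order dictionaries.

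We have not determined the optimal power of the logarithm, or the non-adaptive cost for $\sigma>\varepsilon$. We also do not know whether the bound in Theorem 3.4 can be raised to a power of $1/\varepsilon$.

## A. Supplementary Material

### A.1 Some Important Lemmas

The lemmas hold whenever $\varepsilon^2\le\delta\le\varepsilon$ and $\delta^{1/4}\le\tau\le1/\ell$. In particular, $e^{-\ell}\le\delta$ and $\tau=o(1)$. A tube may start anywhere within distance $\tau$ of an anchor, provided its initial cubic and $\tilde\beta$ have coefficients bounded by $L+1$.

Call $\mathbf X$ *admissible* for $u$ if its row for each anchor $z_\circ$ is entrywise within $1/m$ of $\Theta(Ju(z_\circ))$.

**Lemma A.1.** *For a sufficiently large constant $m$, the following holds for all $(u,\beta)\in\mathcal U$. If $\mathbf X$ is admissible and $\lambda>C\|\mathbf y-\mathbf X\beta\|_\infty$, then (2.4) has a unique solution. It is supported in $\mathcal S$ and lies within $C\lambda$ of $\beta$.*

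The next lemma is the main step. It shows that near the center of a tube, every solution is within $O(\delta)$ of a very smooth function of the tube coordinates.

**Lemma A.2.** *Let $(u,\beta)\in\mathcal U$ and $U=u\circ\Phi$. Suppose that $\tilde\beta-\beta=O(\delta^{1/2})$ and that, for some $s_1\in[0,1]$,*

$$U(y,s_1)=P(hy,t(s_1))+O(h^4),\qquad |y|\le2 .$$

*Keeping $\gamma$ fixed, let $P^\beta$ solve $\dot P^\beta=T_3F_\beta(JP^\beta)+\dot\gamma P^\beta_\xi$ with $P^\beta=P$ at time $t(s_1)$. Define $W$ by*

$$U(y,s)=P^\beta(hy,t(s))+h^4W(y,s).$$

*Then the following hold on $[-2,2]^2$.*

*(a) $W,W_y,W_{yy},W_s$ are $O(1)$, and $(Ju)\circ\Phi=JP(hy,t(s))+O(h^2)$.*

*(b) $D$ and its gradient are $O(1)$. For any $\mathbf v=JP(hy,t(s))+O(h^2)$,*

$$\dot\gamma+\partial_1F_\beta(\mathbf v)=O(h),\qquad \tau h^{-2}\partial_2F_\beta(\mathbf v)=D(y,s)+O(\tau).$$

*(c) If the tube is parabolic, then within distance $c$ of its center,*

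$$|\partial_y^kU|+|\partial_s^kU|\le C^{k+1}(k!)^7\quad\text{for all }k\ge0 .$$

**Lemma A.3.** *Let $\omega/2\le\omega'\le\omega$, and suppose $|\phi^{(k)}|\le C^{k+1}(k!)^7$ on $[-\omega',\omega']$ for all $k$. Let $I$ be a polynomial of degree at most $\ell$ that is within $O(\delta)$ of $\phi$ at the $\ell+1$ Chebyshev points. Then $\sup|I-\phi|\le C\ell\delta$, and $|(I-\phi)^{(j)}(0)|\le C\ell^{17}\delta$ for $j\le2$.*

For the lower bounds, let $f$ in (4.1) be a centered Gaussian field. For distinct grid points $z_j=(x_j,t_j)$, define

$$\mathcal I(z_1,\dots,z_Q)=\sup_{\mathbf c\ne0}\frac{(\sum_jc_jt_j)^2}{\operatorname{Var}\{\sum_jc_jf(z_j)\}+\sigma^2\sum_jc_j^2}.\tag{A.1}$$

**Lemma A.4.** *Fix a procedure's random seed. With $f$ integrated out, the Kullback–Leibler divergence between its observations under $b=0$ and under $b=3\varepsilon$ is at most $\frac92\varepsilon^2\max\mathcal I$. The maximum is over the sets of points that it can read.*

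### A.2 Proofs

#### A.2.1 Proof of Proposition 2.1

There are $O(\ell)$ probes. Each costs $O(k_0^2)$, and

$$k_0^2\le C\ell^{73}\{1+\sigma^2\varepsilon^{-2}\log(1/\eta)\}.$$

Both Lasso problems have bounded size and can be solved by enumerating signed supports. Solutions of (2.1) are holomorphic and bounded on a disc of constant radius. Their Taylor series therefore give precision $\varepsilon^8$ on the tube with $O(\ell)$ terms. Computing these series and the interpolants costs $O(\ell^3)$.

The truncation does not affect the arguments below. It changes probed values and (2.3) by $o(\delta)$ when $h$ and the center are held fixed. It also preserves the properties of $h$ that we use: the two size bounds, $h\ge\delta^{1/4}$, boundedness of $D$ at the nodes, and the alternative "thin or parabolic." Indeed, in the non-thin case, exact computation would give $|D(y_*,s_*)|\ge1$. ∎

#### A.2.2 Proof of Lemma A.1

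Since $Ju$ is Lipschitz, $\hat{\mathbf G}=\mathbf X^\top\mathbf X/m^2$ equals $\mathbf G+O(1/m)$. Choose $m$ so that $\hat{\mathbf G}$ satisfies Conditions 3.2 and 3.3 with $\mu/2$ and $\kappa/2$.

Put $\mathbf g=\mathbf X^\top(\mathbf y-\mathbf X\beta)/m^2$, and let $\check\beta$ minimize (2.4) over vectors supported in $\mathcal S$. Its optimality conditions give

$$(\check\beta-\beta)_{\mathcal S}=\hat{\mathbf G}_{\mathcal S\mathcal S}^{-1}(\mathbf g_{\mathcal S}-\lambda\mathbf z),\qquad\|\mathbf z\|_\infty\le1 .$$

The right side is $O(\lambda)$. On $\mathcal S^c$, the gradient of the squared loss at $\check\beta$ is bounded by $2\|\mathbf g\|_\infty+(1-\mu/2)\lambda<\lambda$. Thus $\check\beta$ is a global minimizer. The strict inequality and invertibility of $\hat{\mathbf G}_{\mathcal S\mathcal S}$ give uniqueness. ∎

#### A.2.3 Proof of Lemma A.2

**Step 1: bounding $D$.** Regard $\tilde\beta$ and the coefficients of $P$ as the state of an autonomous polynomial system. Every time derivative of $D_i$, $i=0,1$, is a polynomial in this state. By Hilbert's basis theorem, there is $\nu$ such that, for both $i$, the $\nu$th derivative lies in the ideal generated by the preceding ones. Hence $\phi(s)=D_i(t(s))$ satisfies

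$$\phi^{(\nu)}=\sum_{j<\nu}\tau^{\nu-j}c_j(s)\phi^{(j)},$$

with bounded holomorphic coefficients on the complex disc $|s|\le3$.

Let $T$ be the Taylor polynomial of $\phi$ at zero of degree $\nu-1$, and let $\|T\|$ be its largest coefficient in absolute value. Gronwall's inequality gives $|\phi-T|\le C\tau\|T\|$ on the disc. Since $\mathcal N$ has $\nu$ points,

$$\|T\|\le C\max_{\mathcal N}|T|\le C\max_{\mathcal N}|\phi|+C\tau\|T\|.$$

Thus $\sup_{|s|\le3}|\phi|\le C\max_{\mathcal N}|\phi|$. By (2.2), both coefficients of $D$, as a polynomial in $y$, are bounded on the disc. Cauchy's estimate bounds the gradient. The rest of (b) follows from the definitions of $\dot\gamma$, $D_0$ and $D_1$, because $\tilde\beta-\beta=O(h^2)$.

**Step 2: the equation for $W$.** Gronwall's inequality gives $P^\beta-P=O(\tau\|\tilde\beta-\beta\|_\infty)=O(h^2)$, coefficientwise on the disc. Since $U_s=\tau(u_t+\dot\gamma u_x)$, equation (1.2) gives, at $\xi=hy$,

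$$\frac{h^4}\tau W_s=F_\beta\big(JP^\beta+(h^4W,h^3W_y,h^2W_{yy})\big)-T_3F_\beta(JP^\beta)+\dot\gamma h^3W_y .$$

Expand the right side as a polynomial in $(y,W,W_y,W_{yy})$.

- The part without $W$ or its derivatives is divisible by $(hy)^4$.
- The coefficient of $W_y$ is $h^3\{\partial_1F_\beta(JP^\beta)+\dot\gamma\}=O(h^4)$.
- The coefficient of $W_{yy}$ is $h^2(D_0+hyD_1)+O(h^4)$.
- The term in $W$ and all nonlinear terms carry a factor $h^4$.

Therefore

$$W_s=D(y,s)W_{yy}+\tau R(y,s,W,W_y,W_{yy}),\tag{A.2}$$

where $R$ is a polynomial of bounded degree in $(y,W,W_y,W_{yy})$. Its coefficients are bounded and holomorphic on $|s|\le3$.

**Step 3: proof of (a).** Because $P^\beta$ is cubic, $|W_{yyyy}|=|u_{xxxx}|\le L$. Put $E(s)=1+\max_{|y|\le2}|W(y,s)|$. The interpolation inequality on $[-2,2]$ bounds the first three $y$-derivatives of $W$ by $CE(s)$. Hence $|W_s|\le CE+C\tau E^{p_{\max}}$.

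By hypothesis, $E(s_1)\le C$. As long as $\tau E^{p_{\max}-1}\le1$, Gronwall's inequality gives $E(s)\le Ce^{C|s-s_1|}$ in both time directions. Since $\tau=o(1)$, continuity extends this bound to $[-2,2]$. This proves (a), without any assumption on the sign of $D$.

**Step 4: proof of (c).** Differentiating (A.2) once and twice in $y$ bounds $W_{sy}$ and $W_{syy}$. Thus $W,W_y,W_{yy}$, and then $W_s$, are uniformly Lipschitz. So are the coefficients of the linearization $\mathcal L$ of (A.2) at $W$.

The diffusion coefficient of $\mathcal L$ is $D+O(\tau)$. Its absolute value is at least $1/4$ on a square of constant half-side $2r_0$ about the center. After reversing $s$ if necessary, $\mathcal L$ is uniformly parabolic there.

We use the interior Schauder estimate (Friedman, 1964, Chapter 3). For concentric subsquares $\Pi'\subset\Pi$ whose half-sides differ by $d\le1$, it states that

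$$\|v\|_{2+1/2;\Pi'}\le Cd^{-3}\big(\|\mathcal Lv\|_{1/2;\Pi}+\sup\nolimits_\Pi|v|\big),\tag{A.3}$$

in parabolic Hölder norms. The usual difference-quotient argument shows that $W$ is $C^\infty$ in the interior.

Let $\partial$ be $\partial_y$ or $\partial_s$. Let $\Pi_k$ have half-side $r_0\{1+1/(k+1)\}$, and put $n_k=\|\partial^kW\|_{2+1/2;\Pi_k}$. The Lipschitz bounds and (A.3) give $n_0,n_1\le C_1$ for a large constant $C_1$. We prove by induction that, for a large constant $H$,

$$n_k\le C_1H^{k-1}(k!)^7,\qquad k\ge1.\tag{A.4}$$

The right side of (A.2) is a bounded number of products $Z_0Z_1\cdots Z_q$. Here $\|\partial^jZ_0\|_{1/2}\le C^{j+1}j!$, and every other factor is $W$, $W_y$ or $W_{yy}$. Apply $\partial^k$ with $k\ge2$, and use Leibniz's rule.

The terms with all $k$ derivatives on one of $Z_1,\dots,Z_q$ belong to $\mathcal L\partial^kW$. The term with all derivatives on $Z_0$ has norm at most $C^{k+1}k!$. Every other term has at least two differentiated factors. By induction, their total norm on $\Pi_{k-1}$ is at most

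$$CH^{k-2}(k!)^7\sum\binom{k}{j_0,\dots,j_q}^{-6}\le CH^{k-2}(k!)^7k^{-6}.$$

For the last inequality, note that the sum has at most $(k+1)^q$ terms. Each multinomial coefficient in it is at least $k$, and all but boundedly many are at least $k^{q+1}$.

Also $\sup_{\Pi_{k-1}}|\partial^kW|\le n_{k-1}$. Applying (A.3), with $d^{-3}\le Ck^6$, gives $n_k\le C_2H^{k-2}(k!)^7$, where $C_2$ does not depend on $H$ or $k$. Taking $H\ge C_2/C_1$ proves (A.4). Cauchy's estimate for $P^\beta$ completes the proof of (c). ∎

#### A.2.4 Proof of Lemma A.3

Let $T$ be the Taylor polynomial of $\phi$ at zero of degree $\ell$. Then

$$\sup|\phi-T|\le C\{C(\ell+1)^6\ell^{-7}\}^{\ell+1}\le e^{-\ell}\le\delta .$$

The Lebesgue constant of the Chebyshev points is $O(\log\ell)$, so $\sup|I-T|\le C\ell\delta$. Bernstein's inequality gives $|(I-T)^{(j)}(0)|\le C(\ell/\omega')^j\ell\delta$ for $j\le2$. Finally, $T^{(j)}(0)=\phi^{(j)}(0)$. ∎

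#### A.2.5 Proof of Theorem 3.1

**Probes.** After a block is rescaled to the unit square, its normalized cubic moment matrix is positive definite, uniformly in $k_0\ge4$. A probe therefore has weights $O(k_0^{-2})$ and reproduces cubics. Its bias is $O(\{k_0/\min(M,N)\}^4)$, and its standard deviation is $O(\sigma/k_0)$.

The grid condition makes the bias at most $\delta/2$. The second-round errors are independent of the first round. By the Gaussian tail bound and a union bound, all probes have error less than $\delta$ with probability at least $1-\eta$. We work on this event.

**First round.** Cubic interpolation estimates $\partial_x^ju(z_\circ)$ within $C\delta^{1-j/4}$ for $j\le3$, and $u_t(z_\circ)$ within $C\delta^{3/4}$. The regression residual is therefore $O(\delta^{1/2})$, and Lemma A.1 gives $\tilde\beta-\beta^*=O(\delta^{1/2})$. Since $\delta^{1-j/4}\le h^{4-j}$, Taylor's theorem verifies the remaining hypothesis of Lemma A.2 with $s_1=0$.

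**Second round.** The four estimates $\hat U,\hat U_y,\hat U_{yy},\hat U_s$ have errors at most $\Delta=C\ell^{17}\delta$. For a parabolic tube, this follows from Lemmas A.2(c) and A.3. For a thin tube, apply Lemma A.3 to the analytic function $P^{\beta^*}(hy,t(s))$, and use Lemma A.2(a) with $h^4=\delta$.

At the center, write $\hat J-Ju=(e_0,e_1,e_2)$, so that $|e_j|\le\Delta/h^j$. With $F=F_{\beta^*}$, Taylor expansion gives

$$\hat u_t-F(\hat J)=O(\Delta/\tau)-(\partial_0F)e_0-(\dot\gamma+\partial_1F)e_1-(\partial_2F)e_2+O(\Delta^2/h^4).$$

By Lemma A.2(b), $\dot\gamma+\partial_1F=O(h)$ and $\partial_2F=O(h^2/\tau)$. These factors cancel the losses from differentiation. Since $h^4\ge\delta$, the residual is

$$O(\Delta/\tau+\Delta^2/\delta)=O(\delta\ell^{34})=O(\varepsilon\ell^{-2}).$$

Each center is within $o(1)$ of its anchor, and $e_j=o(1)$, so $\mathbf X$ is admissible. Lemma A.1 with $\lambda=\varepsilon/\ell$ completes the proof. ∎

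#### A.2.6 Proofs of Lemma A.4 and Theorem 3.2

Given the past, the next unread entry is normal under both hypotheses. Its variance and the difference of its two means depend only on the locations selected so far. Along any sequence of locations, the conditional divergences therefore add up to the divergence for that fixed design. This equals

$$\tfrac92\varepsilon^2\,\mathbf t^\top(\boldsymbol\Sigma+\sigma^2\mathbf I)^{-1}\mathbf t=\tfrac92\varepsilon^2\mathcal I,$$

where $\mathbf t=(t_j)$ and $\boldsymbol\Sigma$ is the covariance matrix of $(f(z_j))$. The chain rule proves the lemma.

For Theorem 3.2, use Example 1 with $a=1$ and $f=0$. Then $\mathcal I\le Q/\sigma^2$. An accurate procedure yields a test for $b$ with both error probabilities at most $\eta$. The Bretagnolle–Huber inequality gives $2\eta\ge\frac12\exp(-\frac92\varepsilon^2Q/\sigma^2)$. ∎

In the two remaining lower bounds, $f$ has norm at most $\rho_0$ with probability at least $0.99$. An $(\varepsilon,1/8)$-accurate procedure then forces the total variation distance between the two hypotheses to be at least

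$$1-2(1/8+0.01)=0.73.\tag{A.5}$$

#### A.2.7 Proof of Theorem 3.3(a)

**Step 1: the prior.** In Example 1, draw $a$ uniformly from $[1,2]$. Independently, let $f(x,t)=\phi(x+at)$, where

$$\phi(\xi)=c_1\sum_{k\ge0}\psi_k(Z_k\cos k\xi+Z_k'\sin k\xi),\qquad\psi_k=(k+2)^{-9/2}\log^{-2}(k+2),$$

and $Z_k,Z_k'$ are independent standard normal variables.

The $j$th dyadic block of $\phi^{(4)}$ has degree $O(2^j)$ and pointwise variance $O(j^{-4})$. By Bernstein's inequality, its supremum is at most twice its maximum over $O(2^j)$ points. Its expected supremum is thus $O(j^{-3/2})$, which is summable. For small $c_1$, we have $\|f\|_{C^4}\le\rho_0$ with probability at least $0.99$.

Fix the random seed, and hence the design $(x_j,t_j)_{j\le Q}$. Put $\xi_j=x_j+at_j\in[0,3]$. These numbers are almost surely distinct. For any smooth $2\pi$-periodic $g$ with Fourier coefficients $g_k$, the Cauchy–Schwarz inequality in (A.1) gives

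$$\mathcal I\le C\sum_k\psi_{|k|}^{-2}|g_k|^2+\sigma^{-2}\sum_j\{t_j-g(\xi_j)\}^2.\tag{A.6}$$

**Step 2: few pairs are aligned.** The slope $s_{ij}=|t_i-t_j|/|\xi_i-\xi_j|$ is either zero or equal to $1/|a-a_{ij}|$, where $a_{ij}$ depends only on the design. With probability at least $39/40$, all the distances $|a-a_{ij}|$ are at least $1/(40Q^2)$. The expectation of $\sum_{i<j}s_{ij}^2$ over this event is at most $40Q^4$. By Markov's inequality, with probability at least $0.95$,

$$\sum_{i<j}s_{ij}^2\le1600\,Q^4.\tag{A.7}$$

**Step 3: a wave that imitates the source.** Assume (A.7), and put $h=\sigma^{1/4}\ell^{1/2}$. Select the leftmost $\xi_j$. Then repeatedly select the first point at distance at least $h$ to the right of the last selected one.

Fix a smooth nondecreasing $\chi$ that equals zero near zero and one near one. Between consecutive selected points $\xi_i<\xi_l$, set

$$g(\xi)=t_i+(t_l-t_i)\,\chi\Big(\frac{\xi-\xi_i}{\xi_l-\xi_i}\Big).$$

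Extend $g$ by constants on both sides. Multiply it by a fixed cutoff that equals one on $[0,3]$ and is supported in $[-1,4]$, and extend periodically.

An unselected $\xi_j$ between $\xi_i$ and $\xi_l$ satisfies $\xi_j-\xi_i<h$. At this point $\chi\le Ch/(\xi_l-\xi_i)$, so

$$|g(\xi_j)-t_j|\le|t_i-t_j|+\chi\,|t_l-t_j|\le hs_{ij}+Chs_{jl}.$$

After the last selected point, only the first term occurs. By (A.7), the second term of (A.6) is at most $CQ^4h^2/\sigma^2$.

For $q=4,5$, each step contributes at most $Cs_{il}^2h^{3-2q}$ to $\|g^{(q)}\|_2^2$. Thus $\|g\|_2^2+\|g^{(q)}\|_2^2\le CQ^4h^{3-2q}$. Considering the cases $k+2\le1/h$ and $k+2>1/h$ separately gives

$$\psi_k^{-2}\le C\ell^4\{h^{-1}(k+2)^8+h(k+2)^{10}\}.$$

The first term of (A.6) is therefore at most $CQ^4\ell^4h^{-6}$. By the choice of $h$, we obtain $\mathcal I\le CQ^4\ell\sigma^{-3/2}$.

By Lemma A.4 and Pinsker's inequality, the total variation distance is at most $0.05+C\varepsilon Q^2\ell^{1/2}\sigma^{-3/4}$. Comparison with (A.5) proves the claim. ∎

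#### A.2.8 Proof of Theorem 3.3(b)

In this proof, take

$$\delta=\sigma\ell^{-20},\qquad\tau=\frac\sigma{\varepsilon\ell},\qquad\theta=\ell^{-16},\qquad\varrho=\ell^8(\tau\delta^{1/4})^{-1/2}.$$

The range of $\sigma$ ensures the standing assumptions of Section A.1.

**Step 1: the procedure.** Include the first-round probes of Section 2.1. For each anchor and each $s\in\mathcal N+\{0,\pm\theta\}$, draw an independent Poisson process of intensity $\varrho$ on the segment $|x-x_\circ|\le C_3\tau$ at time $t(s)$, where $C_3$ is a large constant. At each Poisson point, probe:

- the point itself, and three further points to its right at spacing $\delta^{1/4}$;
- the $\ell+1$ Chebyshev points of every spatial interval centered there whose half-length is a power of two in $[\delta^{1/2},\omega]$.

The expected number of Poisson points is $O(\varrho\tau)=O(\ell^{10}\sigma^{3/8}\varepsilon^{-1/2})$. Return zero without reading if their number exceeds $32$ times its mean.

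As in Section A.2.5, blocks of $O(\ell^{41})$ entries make all probe errors less than $\delta$ with probability at least $31/32$. The total number of entries is $O(\ell^{53}\sigma^{3/8}\varepsilon^{-1/2})$.

Call $(v,\beta')\in\mathcal U$ *consistent* if $v$ matches every probe with error less than $\delta$. Fix a finite $\varepsilon/2$-net of $[-L,L]^K$. Output its first point that is within $\varepsilon/2$ of a consistent $\beta'$, or zero if there is none. It suffices to show that, with accurate probes and outside an event of probability $o(1)$, every consistent $\beta'$ is within $\varepsilon/2$ of $\beta^*$.

**Step 2: two Poisson points share a tube.** Fix an anchor. For every $x\in[x_\circ,x_\circ+\tau]$, consider the tube started at $(x,t_\circ)$ with $\tilde\beta=\beta^*$ and the exact Taylor cubic of $u$. Denote its width by $h_x$. Lemma A.2 applies to $u$, with $P^{\beta^*}=P$.

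Put $s_2=s_*-\theta$ if $D(y_*,s_*)<0$, and $s_2=s_*+\theta$ otherwise. The two *windows* of the tube are the spatial segments of length $l_x=\omega\min(h_x,\tau)/4$ centered at $\Phi(y_*,s_*)$ and $\Phi(y_*,s_2)$. They lie in the sampled segments, since $h_x|y_*|\le C\tau$.

By Vitali's covering lemma, there is a finite family of disjoint intervals $[x-2h_x,x+2h_x]$ with $\sum h_x\ge c\tau$. The corresponding windows are disjoint. Indeed, by Lemma A.2(b), trajectories of the Lipschitz equation $\dot x=-\partial_1F_{\beta^*}(Ju)$ satisfy $dy/ds=O(\tau)$ inside a tube. Every point of a window therefore flows to that tube's own interval at time $t_\circ$.

Put $\zeta_x=\varrho l_x$. Since $\min(h_x,\tau)\ge\delta^{1/4}$, we have

$$\sum\zeta_x^2\ge c\varrho^2\omega^2\tau\delta^{1/4}=c\ell^2 .$$

It follows that $\sum\min(\zeta_x,\zeta_x^2)\ge c\ell$. The probability that no tube in the family has both windows occupied is

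$$\prod\{1-(1-e^{-\zeta_x})^2\}\le\exp\Big\{-c\sum\min(\zeta_x,\zeta_x^2)\Big\}\le e^{-c\ell}.$$

Thus, with probability $1-o(1)$, every anchor has a tube containing Poisson points $\Phi(y_1,s_*)$ and $\Phi(y_2,s_2)$ with $|y_1-y_*|,|y_2-y_*|\le\omega/8$.

**Step 3: comparison in the tube.** Let $(v,\beta')$ be consistent, and put $\mathbf d=\beta^*-\beta'$. The first-round argument places the same pilot within $C\delta^{1/2}$ of both vectors. Hence $\mathbf d=O(\delta^{1/2})$.

The four probes at $\Phi(y_1,s_*)$ and Taylor's theorem give $u-v=O(h^4)$ on the slice $s=s_*$ of the tube. So Lemma A.2 also applies to $(v,\beta')$ in the same tube, with $s_1=s_*$.

Put $w=(u-v)\circ\Phi$ and $g=\mathbf d^\top\Theta(Ju(z_\circ))$. We claim that

$$w(y_2,s_2)=\tau(s_2-s_*)\{g+o(1)\|\mathbf d\|_\infty\}+O(\ell\delta).\tag{A.8}$$

For a thin tube, $w=(P-P^{\beta'})(hy,t(s))+O(\delta)$. The difference $P-P^{\beta'}$ vanishes at time $t(s_*)$. Its time derivative is $T_3\{\mathbf d^\top\Theta(JP)\}+O(\tau\|\mathbf d\|_\infty)$, which equals $g+o(1)\|\mathbf d\|_\infty$ at $\xi=hy_2$. Integration gives (A.8).

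For a parabolic tube, assume $D(y_*,s_*)>0$. The other case follows by reversing $s$. Subtract the two PDEs, and apply Lemma A.2(b) along the segment joining $Jv$ to $Ju$. This gives

$$w_s=\{D+O(\tau)\}w_{yy}+O(\tau)w_y+O(\tau)w+\tau\{g+o(1)\|\mathbf d\|_\infty\}.$$

Choose $\omega'\in(\omega/2,\omega]$ so that $h\omega'$ is a power of two. Write $s'=s-s_*$, and consider the rectangle $|y-y_1|\le\omega'$, $0\le s'\le\theta$. There the equation is uniformly parabolic. The function $\bar w=w-\tau gs'$ satisfies it with the source replaced by one of size at most $\zeta=o(1)\tau\|\mathbf d\|_\infty$.

On the bottom edge, $|\bar w|\le C\ell\delta$ by Lemma A.2(c) and Lemma A.3 with $I=0$. On the sides, $|\bar w|\le C$. With $k=4\ell^8$, the maximum principle gives

$$|\bar w|\le e^{s'}(C\ell\delta+\zeta s')+Ce^{Ck^2s'-k\omega'}\cosh\{k(y-y_1)\},$$

because the right side is a supersolution that dominates these boundary values. We have $k^2\theta=16$, $|y_2-y_1|\le\omega'/2$ and $k\omega'/2\ge\ell$. So the last term is at most $Ce^{-\ell}\le C\delta$ at $(y_2,s_2)$. This proves (A.8).

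**Step 4: conclusion.** Since $|w(y_2,s_2)|\le2\delta$, equation (A.8) yields, at every anchor,

$$|g|\le C\ell\delta/(\tau\theta)+o(1)\|\mathbf d\|_\infty=C\varepsilon\ell^{-2}+o(1)\|\mathbf d\|_\infty .$$

Let $\mathbf X$ have rows $\Theta(Ju(z_\circ))^\top$. The first-round probes show that it is admissible for both $u$ and $v$. Applying Lemma A.1 to both pairs, with $\mathbf y=\mathbf X\beta^*$, gives $\|\mathbf d\|_\infty\le C\|\mathbf X\mathbf d\|_\infty$. Hence $\|\mathbf d\|_\infty\le C\varepsilon\ell^{-2}\le\varepsilon/2$. The total failure probability is at most $1/16+o(1)$. ∎

#### A.2.9 Proof of Theorem 3.4

Put $Q=\lceil e^{c_2\sqrt\ell}\rceil$ for a small constant $c_2$. We construct a prior in Example 2 for which $\varepsilon^2\mathcal I=o(1)$, uniformly over all sets of at most $Q$ points. By Lemma A.4 and Pinsker's inequality, a procedure with budget $Q$ then cannot satisfy (A.5).

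**Step 1: the prior.** Let $Z$ be the centered stationary Gaussian field with covariance

$$\mathcal R(x,t)=\int_1^2\cos(x\xi-t\xi^3)\,d\xi .$$

It is smooth, has unit variance, and solves $Z_t=Z_{xxx}$. Van der Corput's lemma gives $|\mathcal R|\le C|t|^{-1/2}$, and also $|\mathcal R|\le C/|x|$ when $|x|\ge24|t|$. In the metric $\rho(z,z')=|x-x'|+|t-t'|^{1/3}$, we therefore have

$$|\mathcal R(z-z')|\le C\rho(z,z')^{-1/2},\qquad\|Z(z)-Z(z')\|_{L^2}\le C\rho(z,z').\tag{A.9}$$

The second bound follows directly from the covariance formula.

Put $\Gamma=Q^{12}$, $n=\lfloor\log_2Q\rfloor$, $r_i=\Gamma^{-3i-2}$ and $k_i=\Gamma/r_i$. With independent copies $Z_i$ of $Z$, define

$$f_i(x,t)=Z_i(k_ix,k_i^3t),\qquad f=\sum_{i=0}^nk_i^{-3\alpha-7}f_i .$$

Derivatives of $f_i$ of order at most $\alpha+2$ have standard deviation $O(k_i^{3\alpha+6})$. Sobolev embedding gives $\mathbb E\|f\|_{C^\alpha}\le C\sum_ik_i^{-1}=o(1)$. Each $f_i$ satisfies (A.9) with $k_i\rho$ in place of $\rho$.

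Fix the points, and normalize the vector in (A.1) by $\sum|c_j|=1$. For a set $\mathcal A$ of indices, write

$$c(\mathcal A)=\sum_{j\in\mathcal A}c_j,\qquad V_i(\mathcal A)=\operatorname{Var}\sum_{j\in\mathcal A}c_jf_i(z_j).$$

Let $V_i$ denote this variance for the set of all indices.

Suppose first that $V_i>\Gamma^{-1/2}$ for some $i\le n$. Then the ratio in (A.1) is at most

$$k_n^{6\alpha+14}\Gamma^{1/2}\le e^{C(\log Q)^2}\le1/\varepsilon,$$

provided $c_2$ is small. From now on, assume that $V_i\le\Gamma^{-1/2}$ for all $i\le n$.

**Step 2: clusters have small total weight.** Join two points when their $\rho$-distance is at most $r_i$, and call the connected components *$i$-clusters*. They have diameter at most $Qr_i$ and are more than $r_i$ apart. By (A.9), all covariances between different $i$-clusters contribute at most $C\Gamma^{-1/2}$ in absolute value to $V_i$. Hence $V_i(\mathcal A)\le C\Gamma^{-1/2}$ for every $i$-cluster $\mathcal A$.

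Split $\mathcal A$ into $(i+1)$-clusters $\mathcal A_1,\mathcal A_2,\dots$, where $\mathcal A_1$ has the most points. Each has diameter at most $Qr_{i+1}\le1/(\Gamma k_i)$. By (A.9), collapsing each of them to one of its points changes $\sum_{j\in\mathcal A}c_jf_i(z_j)$ by at most $C/\Gamma$ in $L^2$. Since $f_i$ has unit variance, the triangle inequality gives

$$|c(\mathcal A_1)|\le\zeta+\sum_{l\ge2}|c(\mathcal A_l)|,\qquad\zeta=C\Gamma^{-1/4}.\tag{A.10}$$

We claim that every $i$-cluster with $|\mathcal A|\le2^{-i}Q$ satisfies $|c(\mathcal A)|\le\zeta|\mathcal A|^2$. For $i=n+1$, there is no such cluster. For $i\le n$, each $\mathcal A_l$ with $l\ge2$ has at most half the points of $\mathcal A$. Downward induction and (A.10) therefore give

$$|c(\mathcal A)|\le\zeta\Big(1+2\sum_{l\ge2}|\mathcal A_l|^2\Big)\le\zeta\Big(|\mathcal A_1|^2+2|\mathcal A_1|\sum_{l\ge2}|\mathcal A_l|\Big)\le\zeta|\mathcal A|^2 .$$

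**Step 3: the signal cancels.** The claim applies to every $0$-cluster. Within such a cluster, times differ by at most $(Qr_0)^3\le\Gamma^{-3}$. Thus

$$\Big|\sum_jc_jt_j\Big|\le\zeta Q^2+\Gamma^{-3}\le C/Q .$$

On the other hand, $\sigma^2\sum c_j^2\ge\varepsilon^2/Q$. The ratio in (A.1) is therefore at most $C/(Q\varepsilon^2)$.

Combining the two cases gives $\varepsilon^2\mathcal I\le\varepsilon+C/Q=o(1)$, as required. ∎
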